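\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Corrections to the topological tail of diffusive spectral
correlations can be prescribed to any finite order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the diffusion approximation, the two-level correlation function of a
disordered conductor on a smooth closed surface has the tail
$\pi^2\beta R(s)\sim-\chi/(6s^2)+c_1/s^4+c_2/s^6+\dots$, where $\chi$ is
the Euler characteristic. It is proved that for every finite $N$ the
coefficients $c_1,\dots,c_N$ can be given arbitrary values by a conformal
change of the metric inside an arbitrarily small disc, at fixed total
area. In particular, on every closed surface the topological law can be
made exact to any finite order. Equivalently, any finite number of the odd
heat invariants $a_3,a_5,\dots$ can be prescribed. Not every infinite
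sequence $c_k$ can be realized, and $c_1<0$ on every non-flat torus of
revolution.
\end{abstract}
\maketitle

Level correlations in a weakly disordered conductor follow random matrix
theory only below the Thouless energy. At larger separations they are
governed by classical diffusion. Altshuler and Shklovskii \cite{AS}
expressed the two-level correlation function in this regime through the
eigenvalues $\lambda_\mu\ge0$ of the Laplace--Beltrami operator of the
sample:
\begin{equation}\label{AS}
R(s)=\frac{1}{\pi^2\beta}\,\mathrm{Re}\sum_\mu
\frac{1}{(\varepsilon_\mu-is)^2},\qquad
\varepsilon_\mu=\sigma A\lambda_\mu .
\end{equation}
Here $s$ is the energy difference in units of the mean level spacing,
$\beta=1,2,4$ is the Dyson index, $A$ is the area, and $\sigma$ is the
dimensionless conductivity, a fixed constant of the material. The
conductance is the spectral gap $g=\varepsilon_1$. We take Eq.~(\ref{AS})
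as the definition of $R(s)$, so weak-localization corrections are not
included. All metrics are smooth and all surfaces are connected.

In two dimensions the bulk contribution to Eq.~(\ref{AS}) cancels, and on
a flat torus $R(s)$ decays faster than any power \cite{KL}. Kravtsov and
Yudson \cite{KY} found that on a general closed surface what survives at
large $s$ is the {\it topological tail}
$R_{top}(s)=-\chi/(6\pi^2\beta s^2)$. It is the first term of an
asymptotic series,
\begin{equation}\label{tail}
\pi^2\beta R(s)\sim-\frac{\chi}{6s^2}+\sum_{k\ge1}\frac{c_k}{s^{2k+2}},
\qquad s\to\infty .
\end{equation}
Their law could be improved in two ways. Topology might also restrict the
$c_k$, for instance their signs. Or there might be curved samples on which
many of the $c_k$ vanish.

Up to an explicit factor, $c_k$ is the heat invariant $a_{2k+1}$ of the
surface. General formulae for these invariants are known \cite{Pol}, but
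they do not display a sign. The term of $a_n$ with the most derivatives is
a positive multiple of $(-1)^n\int|\nabla^{n-2}K|^2$, where $K$ is the
Gauss curvature \cite{OPS}, and the earlier constructions known to us make
this term dominate. Lohkamp \cite{Loh} sent the higher invariants to
infinity with alternating signs in dimensions $d\ge3$. Van den Berg, Gilkey
and Kirsten \cite{BGK} made $|a_n|$ grow arbitrarily fast within a
conformal class for $d\ge2$. To cancel an odd invariant one also needs
deformations that push it {\it against} its leading term.

In this Letter we find such deformations at every odd order $n\ge3$ and
prove the following.

{\bf (A)} {\it Let a closed surface with a metric ${\cal G}_0$, a disc
$\Omega$ on it, and real numbers $c_1,\dots,c_N$ be given. There is a
metric conformal to ${\cal G}_0$, of the same area and equal to
${\cal G}_0$ outside $\Omega$, whose tail (\ref{tail}) has these
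coefficients. Any finite number of its eigenvalues, and in particular $g$,
can be kept arbitrarily close to those of ${\cal G}_0$.}

Thus topology imposes no restriction on any finite set of corrections.
Taking $c_1=\dots=c_N=0$ gives $R(s)=R_{top}(s)+O(s^{-2N-4})$ in every
conformal class. In particular, there are non-flat tori with
$R(s)=O(s^{-2N-4})$. Two complementary bounds limit this freedom.

{\bf (B)} {\it There are universal numbers $M_k$ such that
$(-1)^{k+1}c_k\le\sigma^{2k}M_k$ on every closed surface, for all $k\ge1$
with $k\ge A\max|K|$. Hence {\rm (A)} is false for $N=\infty$.}

{\bf (C)} {\it A non-flat torus has $c_1<0$, so that its tail is exactly
of order $s^{-4}$, if it is a torus of revolution, or if its metric is
$e^{2\varphi}$ times a flat one with $\max|\varphi|$ below a certain
absolute constant.}

We start from the classical return probability $P(t,{\bf r})$, the
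diagonal of the heat kernel. As $t\to0$,
\begin{equation}\label{heat}
P(t,{\bf r})\sim\sum_{n\ge0}U_n({\bf r})\,t^{n-1},\qquad
a_n=\int U_n\,dA ,
\end{equation}
where $U_n$ is a universal polynomial in $K$ and its covariant derivatives
\cite{Gil}. On a closed surface $a_0=A/4\pi$, $a_1=\chi/6$, and \cite{MS}
\begin{equation}\label{a23}
a_2=\frac{1}{60\pi}\int K^2dA,\qquad
a_3=\frac{1}{2520\pi}\int\left(8K^3-9|\nabla K|^2\right)dA .
\end{equation}
The corresponding resolvent expansion
$\sum_\mu(\lambda_\mu+z)^{-2}\sim\sum_n n!\,a_nz^{-n-1}$ holds uniformly
as $z\to\infty$ in the half-plane $\mathrm{Re}\,z\ge0$ \cite{Gil}. For
imaginary $z$ only odd $n$ contribute to its real part. This gives
Eq.~(\ref{tail}) with
\begin{equation}\label{ck}
c_k=(-1)^{k+1}(2k+1)!\,(\sigma A)^{2k}a_{2k+1}.
\end{equation}
So (A) amounts to prescribing $a_3,a_5,\dots,a_{2N+1}$ at fixed area.

Our building blocks are metrics of revolution,
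\begin{equation}\label{rev}
{\cal G}=\frac{dx^2}{h(x)}+h(x)\,d\theta^2,\qquad
dA=dx\,d\theta,\qquad K=-h''/2 .
\end{equation}
A {\it profile} is a smooth function $h$ on $[0,\infty)$, positive for
$x>0$, with $h(0)=0$ and $h'(0)=2$; the angle $\theta$ has period $2\pi$.
With $u=\int dx/h$ and $w=e^{u+i\theta}$ we have
${\cal G}=h|w|^{-2}|dw|^2$. Since $|w|^2/x$ is smooth and positive, the
metric is smooth at the pole $x=0$.

For the metric (\ref{rev}), $U_n$ {\it is a polynomial in $h,h',\dots$,
each of whose monomials has degree $n$ and contains $2n$ derivatives.}
Indeed, it is a polynomial in $h^{\pm1},h',h'',\dots$. It is bounded near
a zero of $h$ for arbitrary values of $h'>0,h'',\dots$ there, because such
a zero is a smooth pole for a suitable period of $\theta$. This excludes
negative powers of $h$. The two degrees follow from the coordinate change
$(x,h,\theta)\to(cx,c^2h,\theta/c)$ and the homothety $(x,h)\to(cx,ch)$,
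which multiplies $U_n$ by $c^{-n}$.

We call a profile a {\it cap} if $h$ tends to a constant $h_\infty>0$
exponentially fast, with all derivatives. We call it a {\it bump} if
$h'=2$ for large $x$. In both cases $a_n=2\pi\int_0^\infty U_n\,dx$ is
finite for $n\ge1$, and
\begin{equation}\label{a3h}
a_3=-\frac{1}{1260}\int\left[(h'')^3+\tfrac94\,h\,(h''')^2\right]dx .
\end{equation}
With a suitable additive constant in $u$, a bump is a metric
$\varrho(w)|dw|^2$ on the plane with $\varrho=1$ outside a disc.

Every cap can be turned into a bump with almost the same $a_n$, for a given
$n\ge2$. First interpolate between $h$ and $h_\infty$ on $[x_0,x_0+1]$ by a
cutoff. The resulting change of $a_n$ is exponentially small in $x_0$. Then
continue the profile as $h_\infty+\Lambda\,\eta((x-x_0-1)/\Lambda)$, where
$\eta\ge0$ is smooth, $\eta=0$ on $(-\infty,0]$ and $\eta'=2$ on
$[1,\infty)$. On the transition interval $h^{(j)}=O(\Lambda^{1-j})$, so
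$U_n=O(\Lambda^{-n})$, and beyond it the metric is flat. The second change
of $a_n$ is therefore $O(\Lambda^{1-n})$ as $\Lambda\to\infty$.

The main step is to show that {\it for every odd $n\ge3$ there are caps,
and hence bumps, with either sign of $a_n$.} Consider the caps
\begin{equation}\label{cap}
h'=2(1-h)(1+bh),\qquad h(0)=0,\qquad b>-1 .
\end{equation}
The case $b=0$ is Hamilton's cigar \cite{cigar}. All their invariants can
be computed. For $n\ge2$ put $\nu=n-1$ and
\begin{gather}
\Pi(X,Y)=\sum_{0\le j\le\nu/2}\binom{\nu}{2j}(-b)^j(1-b)^{\nu-2j}
(X+Y)^{2j}(XY)^{\nu-j},\label{Pi}\\
I_n=\frac{(\nu!)^2}{(2\nu+1)!},\qquad
L_n=\int_0^1v^n(1-v)^\nu(1+bv)^\nu\,dv .\nonumber
\end{gather}
Let $\langle\Pi\rangle$ be the result of replacing each monomial
$X^rY^{r'}$ by $\zeta(-r)\zeta(-r')$, where $\zeta$ is the Riemann zeta
function. We prove at the end of the Letter that
\begin{equation}\label{main}
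\frac{\nu!}{4^\nu}\,a_n=\langle\Pi\rangle
+\zeta(1-2n)\left[I_n(1+b)^{2n-1}-2b^nL_n\right].
\end{equation}
For example, $180a_2=6-2b+2b^2+\frac25b^3$ and
$945a_3=\frac{21}{2}b-(1+b)^5+b^3+\frac87b^4+\frac{5}{14}b^5$, in
agreement with direct integration of Eq.~(\ref{a23}).

Let $n\ge3$ be odd. Recall that $\zeta(-r)=0$ for even $r>0$, while
$\zeta(-r)=2(-1)^{(r+1)/2}\,r!\,\zeta(r+1)/(2\pi)^{r+1}$ for odd $r$. In
particular $\zeta(1-2n)<0$. For $b=0$ we have
$\langle\Pi\rangle=\zeta(-\nu)^2=0$, so the cigar has $a_n<0$.

For a positive value at $n=3$ we use a different profile. With
$h=2xe^{-x}$, Eq.~(\ref{a3h}) gives
$\frac{8}{1260}\left(\frac{46}{27}-\frac{17}{12}\right)>0$. Hence the cap
$h=2xe^{-x}+\epsilon(1-e^{-x})^2$ has $a_3>0$ for small $\epsilon>0$.

For odd $n\ge5$ we take $0<b<1$ in Eq.~(\ref{main}). The term with $L_n$
is positive. Dropping it and dividing by $2(\nu!)^2/(2\pi)^{2n}$, we see
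that $a_n>0$ provided that
\begin{equation}\label{cond}
\sum_{j=1}^{\nu/2}(-1)^{j-1}T_j>\zeta(2n)(1+b)^{2\nu+1},
\end{equation}
where
\begin{equation}\label{Tj}
T_j=2\binom{\nu}{2j}b^j(1-b)^{\nu-2j}
\sum_{|l|\le j,\ l\ {\rm odd}}\binom{2j}{j+l}
\frac{(\nu+l)!\,(\nu-l)!}{(\nu!)^2}\,\zeta(n+l)\zeta(n-l)>0 .
\end{equation}
The first two terms are
\begin{equation}\label{T12}
T_1=2(\nu^2-1)\,b\,(1-b)^{\nu-2}\zeta(\nu)\zeta(\nu+2),\qquad
T_2=\frac{(\nu-2)(\nu-3)\,b}{3(1-b)^2}\,T_1 .
\end{equation}
For $\nu=4$ choose $b=1/10$. Then
$T_1-T_2=2.23\,\zeta(4)\zeta(6)=2.453\,\zeta(10)$ and $(1+b)^9<2.36$, so
Eq.~(\ref{cond}) holds. For $\nu\ge6$ choose $b=\nu^{-2}$. Then
$T_1\ge2(1-b)^{\nu-1}\zeta(2n)$ and $T_2/T_1\le(\nu-3)/(3\nu+3)$, whence
\begin{equation}\label{T12b}
T_1-T_2\ge\frac43\,\frac{\nu+3}{\nu+1}
\left(1-\frac{\nu-1}{\nu^2}\right)\zeta(2n)\ge\frac43\,\zeta(2n).
\end{equation}
At $\nu=6$ the middle expression is $\frac{31}{21}\zeta(2n)$, the only
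other term $T_3$ enters with a plus sign, and
$(1+b)^{13}<e^{13/36}<1.44<\frac{31}{21}$. For $\nu\ge8$ we have
$(1+b)^{2\nu+1}<e^{17/64}<1.31$. Moreover, for $|l|\le j$,
\[
\binom{\nu}{2j}\frac{(\nu+l)!\,(\nu-l)!}{(\nu!)^2}
\le\frac{1}{(2j)!}\prod_{i=1}^j(\nu+i)(\nu-j+1-i)
\le\frac{\nu^{2j}}{(2j)!},
\]
and $n-|l|\ge5$. Thus $T_j\le\zeta(5)^2\,4^j/(2j)!$ and
$\sum_{j\ge4}T_j<0.01$. Since $\frac43-1.31>0.01$, Eq.~(\ref{cond}) holds
again. Both signs therefore occur at every odd order $n\ge3$.

We now combine bumps to prove (A). The rescaling
$\varrho(w)\to\varrho(w/\epsilon)$ multiplies $a_n$ by $\epsilon^{2-2n}$.
With $\tau=\epsilon^{-4}$, each bump defines a curve in $\mathbb R^N$,
\begin{equation}\label{curve}
{\bf a}(\tau)=(\tau a_3,\ \tau^2a_5,\ \dots,\ \tau^Na_{2N+1}),
\qquad\tau>0 .
\end{equation}
Take a nonzero linear form $\ell$ whose last nonzero coefficient is
$\ell_k$, and a bump with $\ell_ka_{2k+1}<0$. Then $\ell({\bf a}(\tau))$
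and $\ell({\bf a}'(\tau))$ are negative for large $\tau$. It follows that
the tangent vectors to all the curves span $\mathbb R^N$. It also follows
that the convex cone generated by their points lies in no half-space, and
so is the whole of $\mathbb R^N$.

Choose $N$ points ${\bf a}_i(\tau_i)$ on these curves whose tangent vectors
form a basis, and write
\begin{equation}\label{zero}
\sum_{i\le N}{\bf a}_i(\tau_i)+\sum_{i>N}t_i\,{\bf a}_i(\tau_i)=0
\end{equation}
with finitely many further points and weights $t_i>0$. As a function of
$\tau_1,\dots,\tau_N$, the left side is a local diffeomorphism. Its image
still contains a neighbourhood of zero if the $t_i$ are replaced by
sufficiently close positive fractions $n_i/n_0$. Place $n_0$ copies of each
of the first $N$ rescaled bumps, and $n_i$ copies of the $i$th one for
$i>N$, in disjoint discs. Their invariants add. We obtain conformal factors
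$\varrho_{\bf v}(w)$, equal to $1$ outside a fixed disc and continuous in
${\bf v}$ for $|{\bf v}|\le v_0$, with
$(a_3,\dots,a_{2N+1})={\bf v}$ exactly.

This cluster has to be implanted in the given surface. Take an isothermal
coordinate centred in $\Omega$, with ${\cal G}_0=e^{2\varphi}|dw|^2$ and
$\varphi(0)=0$. Fix a small smooth $f\ge0$, $f\not\equiv0$, supported in
$\Omega$ away from $w=0$. Cut off $\varphi$ in a much smaller neighbourhood
of $w=0$, and multiply the metric by $e^{\vartheta f}$, $|\vartheta|\le1$.
The resulting metrics ${\cal G}^\vartheta$ are uniformly close to
${\cal G}_0$ and equal $|dw|^2$ near $w=0$. Their area is less than $A$ at
$\vartheta=-1$ and greater than $A$ at $\vartheta=1$.

Let $d_k(\vartheta)$ be the value of $a_{2k+1}$ required by
Eq.~(\ref{ck}) minus its value for ${\cal G}^\vartheta$. Multiply
${\cal G}^\vartheta$ by $\varrho_{\bf v}(w/\epsilon)$ with
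$v_k=\epsilon^{4k}d_k(\vartheta)$. For small $\epsilon$ the cluster fits
in the flat region and $|{\bf v}|\le v_0$ for all $\vartheta$. All $N$
invariants now have the required values. The area is continuous in
$\vartheta$ and has changed by $O(\epsilon^2)$, so it equals $A$ for some
$\vartheta$.

The total conformal factor $\varrho$ relative to ${\cal G}_0$ is as close
to $1$ in $L^2$ as we wish. The Dirichlet integral is conformally
invariant, and Sobolev's inequality gives
$|\int(\varrho-1)\psi^2dA|\le C\|\varrho-1\|_2\|\psi\|_{H^1}^2$. By the
min-max principle each fixed eigenvalue changes arbitrarily little. This
proves (A).

The deviation from the topological law does not disappear in this
construction: it is moved to finite $s$. The function
$z^2\sum_\mu(\varepsilon_\mu+z)^{-2}-z/(4\pi\sigma)-\chi/6$ is analytic
for $\mathrm{Re}\,z\ge0$ and equals $2\sigma Aa_2/z+O(z^{-2})$ at infinity.
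Integrating it around a large half-disc gives the sum rule
\begin{equation}\label{sum}
\int_0^\infty s^2\left[R(s)-R_{top}(s)\right]ds
=-\frac{\sigma A}{60\pi^2\beta}\int K^2dA .
\end{equation}
Statement (A) concerns $s\to\infty$ at a fixed shape, and gives no uniform
bound on the ratio $s/g$ at which Eq.~(\ref{tail}) sets in.

We turn to (B). By Ref.~\cite{OPS}, for $n\ge3$ the quantity $(-1)^na_n$
is a positive constant times $\|\nabla^{n-2}K\|_2^2$ plus a universal
combination of integrals of contractions of
$\nabla^{i_1}K\cdots\nabla^{i_d}K$. Here $d\ge3$ and $i_1+\dots+i_d=2j$,
where $j=n-d$. After integration by parts no factor has more than $j$
derivatives. On a closed surface one has the interpolation inequalities
\cite{Ham}
\begin{equation}\label{int}
\|\nabla^if\|_{2j/i}\le C\|f\|_\infty^{1-i/j}\|\nabla^jf\|_2^{i/j},\qquad
\|\nabla^if\|_2\le C\|f\|_2^{1-i/j}\|\nabla^jf\|_2^{i/j},
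\end{equation}
for $0<i\le j$, with constants independent of the metric. Together with
H\"older's inequality they bound each of the integrals by
\[
C\|K\|_\infty^{d-2}\|\nabla^jK\|_2^2\le
C'\left(\|\nabla^{n-2}K\|_2^2\right)^{j/(n-2)}
\left(A\|K\|_\infty^n\right)^{1-j/(n-2)} .
\]
Since $j<n-2$, Young's inequality yields
$(-1)^na_n\ge-C_nA\|K\|_\infty^n$ with universal $C_n>0$. By
Eq.~(\ref{ck}), statement (B) holds with
$M_k=(2k+1)!\,C_{2k+1}k^{2k+1}$.

A torus of revolution is given by Eq.~(\ref{rev}) with a positive periodic
$h$. Put $h_1=h'h''/h$ and $h_2=(h')^3/h^2$. The integrand of
Eq.~(\ref{a3h}) equals
\begin{equation}\label{sos}
h\left[\left(\tfrac32h'''-\tfrac23h_1+\tfrac13h_2\right)^2
+\tfrac59(h_2-2h_1)^2+\tfrac13h_1^2\right]
+\left[h'(h'')^2-\frac{(h')^3h''}{h}+\frac{(h')^5}{3h^2}\right]' .
\end{equation}
Hence $a_3<0$ unless $h$ is constant. The total derivative is singular at
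a pole, which is how caps escape this bound.

For a torus $e^{2\varphi}|dw|^2$ with $|\varphi|\le\delta\le1$ we have
$K=-e^{-2\varphi}\Delta\varphi$. Apply the first inequality (\ref{int}) to
$\varphi$ in the flat metric, with $j=3$. It gives
$\int|\nabla K|^2dA\ge(1-C\delta)\|\nabla^3\varphi\|_2^2$ and
$|\int K^3dA|\le C\delta\|\nabla^3\varphi\|_2^2$. For small $\delta$,
Eq.~(\ref{a23}) shows that $a_3<0$ unless $\varphi$ is constant. This
proves (C).

It remains to derive Eq.~(\ref{main}). We extract the heat invariants from
the uniform asymptotics of the radial problem, in the spirit of
Ref.~\cite{BEK}. Every derivative of the profile (\ref{cap}) is a
polynomial in $h$ and $b$ divisible by $h'$. Hence
$a_n=2\pi\int_0^1U_n\,dh/h'$ is a polynomial in $b$, and it suffices to
treat $b=-\gamma^2$ with $0<\gamma<1/2$. Put $B=1+b$ and $y=1-e^{-2Bx}$.
Then
\begin{equation}\label{expl}
h=\frac{y}{B-by},\qquad u=x+\tfrac12\ln y,\qquad
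0<1-h\le C\min(1,e^{-u}).
\end{equation}

For $z\ge4$ and integer $m$, let $G_m(u,u')$ be the bounded Green's
function of $-\partial_u^2+m^2+zh$, and let $\kappa=\sqrt{m^2+z}$. The
resolvent kernel of the cap is
$(2\pi)^{-1}\sum_mG_me^{im(\theta-\theta')}$. We subtract the contribution
of the cylinder $h=1$:
\begin{equation}\label{EW}
E(u,z)=\sum_m\left[G_m(u,u)-\frac{1}{2\kappa}\right],\qquad
W(z)=\int_0^\infty E\,dx .
\end{equation}
By the resolvent identity, the $m$th term of $E$ is
$(z/2\kappa)\int G_m(u,u')[1-h(u')]e^{-\kappa|u-u'|}du'\ge0$. The maximum
principle gives $0<G_m(u,u')\le G_m(u,u)$, and $G_m(u,u)\le1/(2|m|)$ for
$m\ne0$. The function $G_0(u,u)$ decreases with $z$, and at $z=4$ it is at
most $C(1+\max(0,-u))$. Therefore $E\le Cze^{-u}$ for $u\ge0$ and
$E\le Cz(1+|u|)$ for $u\le0$. So $W$ is finite and can be computed term by
term.

The Laplace transform gives
\[
E(u,z)-E(u,2z)=2\pi\int_0^\infty\left(e^{-tz}-e^{-2tz}\right)
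\left[P(t,{\bf r})-P_{cyl}(t)\right]dt ,
\]
where $P_{cyl}(t)-1/(4\pi t)$ is exponentially small as $t\to0$. The
expansion (\ref{heat}) is uniform on the cap, which has bounded geometry.
We use it for $x<M\ln z$, with $M$ arbitrarily large. For $x>M\ln z$ we use
the exponential decay of $E$ and of the $U_n$, $n\ge1$. The outcome is
\begin{equation}\label{Wexp}
W(z)-W(2z)\sim\sum_{n\ge1}(n-1)!\,(1-2^{-n})\,a_nz^{-n}.
\end{equation}

Next we compute the $m$th term $W_m=W_{-m}$ of $W$ exactly. Let $m\ge0$,
and let a dot denote $\partial_z$. Let $\psi$ be the radial solution with
$\psi\simeq e^{mu}$ at $-\infty$, and write $\psi\simeq Je^{\kappa u}$ at
$+\infty$. Let $\tilde\psi\simeq e^{-\kappa u}$ be the solution decaying at
$+\infty$. Then $G_m(u,u)=\psi\tilde\psi/(2\kappa J)$ and
$h\psi\tilde\psi=\partial_u(\tilde\psi\,\partial_u\dot\psi
-\dot\psi\,\partial_u\tilde\psi)$. Consequently
$\int_0^xG_m\,dx=\dot J/J+\dot\kappa u+\dot\kappa/(2\kappa)+o(1)$ as
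$x\to\infty$. Since $\dot\kappa=1/(2\kappa)$ and $u-x\to0$, we obtain
$W_m=\partial_z\ln(J\sqrt\kappa)$.

As a function of $u$, the profile is the exactly solvable step potential of
Ref.~\cite{Ish}. Its solution can be checked as follows. If
$h\phi''+2m\phi'=z\phi$, with primes denoting $\partial_x$, then
$e^{mu}\phi'$ solves the radial equation. In the variable $y$ the equation
for $\phi$ has three singular points, all regular. The exponents are $0$
and $1-m$ at $y=0$, $(m\pm\kappa)/2B$ at $y=1$, and $(bm\pm\omega)/2B$ at
infinity, where $\omega=\gamma\sqrt{z+\gamma^2m^2}$. For $m>0$ we
therefore have $\psi=(2m/z)e^{mu}\phi'$ with
\begin{equation}\label{hyp}
\phi=e^{(\kappa-m)x}\,{}_2F_1(m-X_+,\,m-X_-;\,m;\,y),\qquad
X_\pm=\frac m2+\frac{\kappa\pm\omega}{2B}.
\end{equation}
Put $X_0=\kappa/B$. Gauss's formula for ${}_2F_1$ at $y=1$ gives
\[
J=\frac{2\,\Gamma(m+1)\,\Gamma(X_0)}{(\kappa+m)\,\Gamma(X_+)\,\Gamma(X_-)},
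\]
which extends to $m=0$ by continuity. Since $4BX_+X_-=(\kappa+m)^2$,
\begin{equation}\label{Wm}
W_m=\dot X_0\Psi(X_0)-\sum_\pm\dot X_\pm\Psi(X_\pm),\qquad
\Psi(X)=\frac{\Gamma'(X)}{\Gamma(X)}+\frac{1}{2X}
\sim\ln X+\sum_{k\ge1}\frac{\zeta(1-2k)}{X^{2k}} .
\end{equation}

Because $\gamma^2\kappa\le\omega\le\gamma\kappa$, all three $X$ are
comparable to $\kappa$, and $\dot X=O(1/\kappa)$. Truncating Stirling's
series at $k=M$ thus leaves an error $O(\kappa^{-2M-3})$, whose sum over
$m$ is $O(z^{-M-1})$. By homogeneity and the relation
$\dot X_0=\dot X_++\dot X_-$, the $k$th term of $W_m$ is
$z^{-k-1/2}f_k(m/\sqrt z)$. Here, setting $z=1$,
\[
f_0=\sum_\pm\dot X_\pm\ln\frac{X_0}{X_\pm},\qquad
f_k=\zeta(1-2k)\Big[\dot X_0X_0^{-2k}-\sum_\pm\dot X_\pm X_\pm^{-2k}\Big]
\quad(k\ge1).
\]
These functions are smooth for $m\ge0$ and are $O(m^{-3})$ at infinity,
with all derivatives. For $f_0$ this follows from $X_0/X_+=1+O(m^{-2})$ and
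$\dot X_-=O(m^{-3})$. Write $[m^j]f$ for a Taylor coefficient at zero. The
Euler--Maclaurin formula,
\[
\sum_{m\in\mathbb Z}f(\epsilon|m|)\sim\frac2\epsilon\int_0^\infty f\,dm
+2\sum_{i\ge1}\zeta(1-2i)\,\epsilon^{2i-1}[m^{2i-1}]f ,
\]
shows that $W(z)$ has an expansion in integer powers of $1/z$. Comparison
with Eq.~(\ref{Wexp}) yields
\begin{equation}\label{EM}
\nu!\,a_n=2\int_0^\infty f_n\,dm
+2\sum_{i=1}^n\zeta(1-2i)\,[m^{2i-1}]f_{n-i}.
\end{equation}

A change of variable makes the terms of Eq.~(\ref{EM}) polynomial. Keep
$z=1$, and put $Y_\pm=X_\pm-m$. Either pair $(X,Y)$ satisfies
$(\kappa-X-Y)^2=4\gamma^2XY$. Define $q=(\kappa-X-Y)/(2\gamma X)$. Then
$Y=q^2X$, and the relation $\kappa^2-m^2=1$ becomes
\begin{equation}\label{Q}
X^{-2}=Q(q)\equiv4q(q+\gamma)(1+\gamma q).
\end{equation}
As $m$ goes from $0$ to $\infty$, $q$ goes from $1$ to $0$ for $X_-$ and
from $-1$ to $-\gamma$ for $X_+$. Let $\xi=m/X=1-q^2$. Euler's relation
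$X=m\,\partial_mX+2\dot X$ and the binomial theorem give, respectively,
\begin{equation}\label{form}
2\dot X\,X^{2i-2n}\,\frac{dm}{m^{2i}}=Q^\nu\,\frac{d\xi}{\xi^{2i}},\qquad
Q(q)^\nu+Q(-q)^\nu=2\cdot4^\nu\,\Pi(1,1-\xi).
\end{equation}

First take $i=0$ and integrate. Split the path from $-1$ to $-\gamma$ into
a path from $-1$ to $0$ and the segment $q=-\gamma v$, $0\le v\le1$. Using
also $\int_0^\infty(1+m^2)^{-n-1/2}dm=4^\nu I_n$, we find
\begin{equation}\label{part1}
2\int_0^\infty f_n\,dm=4^\nu\zeta(1-2n)
\left[I_nB^{2n-1}-2b^nL_n-2\int_0^1\Pi(1,v)\,dv\right].
\end{equation}

For $1\le i\le\nu$ take residues at $m=0$ in Eq.~(\ref{form}). The term
with $X_0$ is even in $m$ and drops out, so
\[
[m^{2i-1}]f_{n-i}=-4^\nu\zeta(1-2n+2i)\,[\xi^{2i-1}]\,\Pi(1,1-\xi).
\]
Nielsen's formula for the product of two Bernoulli polynomials \cite{Nie},
evaluated at zero, states that for $r,r'\ge1$ with $r+r'=2\nu$,
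\begin{multline*}
\sum_{i=1}^\nu\left[\binom{r}{2i-1}+\binom{r'}{2i-1}\right]
\zeta(1-2i)\,\zeta(1-2n+2i)\\
=\zeta(-r)\zeta(-r')+\zeta(1-2n)
\left[\frac{1}{r+1}+\frac{1}{r'+1}+\frac{(-1)^r\,r!\,r'!}{(2n-1)!}\right].
\end{multline*}
The polynomial $\Pi$ is symmetric, homogeneous of degree $2\nu$ and
divisible by $XY$. We apply the formula to each of its monomials. The terms
$1\le i\le\nu$ of Eq.~(\ref{EM}) then add up to
\begin{equation}\label{part2}
4^\nu\langle\Pi\rangle+4^\nu\zeta(1-2n)
\left[2\int_0^1\Pi(1,v)\,dv+\int_0^1\Pi(v,v-1)\,dv\right].
\end{equation}

To evaluate the last integral, put $\alpha=2v-1+2\gamma\sqrt{v(v-1)}$ and
$\tilde\alpha=\gamma(2v-1)+2\sqrt{v(v-1)}$, with the same imaginary root.
Then $4^\nu\Pi(v,v-1)=\mathrm{Re}\,(\alpha^2-1)^\nu$,
$\alpha^2-1=\tilde\alpha^2-\gamma^2$, and
$2B\,dv=d\alpha-\gamma\,d\tilde\alpha$. Since $\alpha$ runs from $-1$ to
$1$ and $\tilde\alpha$ from $-\gamma$ to $\gamma$,
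\begin{equation}\label{part3}
4^\nu\int_0^1\Pi(v,v-1)\,dv=(-4)^\nu I_n\,\frac{1-\gamma^{2n}}{B}.
\end{equation}

Only the term $i=n$ is left. The reflection $m\to-m$ fixes $X_0$ and
$\dot X_\pm$, and sends $X_\pm$ to $Y_\pm$. Use $4BX_+X_-=(\kappa+m)^2$,
$4BX_+Y_-=(\omega/\gamma-\gamma m)^2$ and their reflections. The odd part
of $f_0$ is then
\[
-\frac12\sum_\pm\dot X_\pm\ln\frac{X_\pm}{Y_\pm}
=-\frac{H(m)-\gamma H(\gamma m)}{2B},\qquad
H(m)=\frac{\operatorname{arsinh}m}{\sqrt{1+m^2}}
=\sum_{k\ge1}(-4)^{k-1}I_k\,m^{2k-1}.
\]
Hence $2[m^{2n-1}]f_0$ is the negative of Eq.~(\ref{part3}), and the term
$i=n$ cancels the last integral in Eq.~(\ref{part2}). The integrals of
$\Pi(1,v)$ in Eqs.~(\ref{part1}) and (\ref{part2}) cancel each other. What
remains is Eq.~(\ref{main}).

To conclude, in the diffusion approximation the topology of a smooth closed
surface fixes the $s^{-2}$ term of $R(s)$ and leaves any finite number of
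the following terms completely free, even at a given conformal class and
area. The Kravtsov--Yudson law can therefore be made exact to any finite
order on every closed surface. The construction rests on the closed formula
(\ref{main}), which provides caps whose odd heat invariants have the sign
opposite to that of their leading term. Statement (B) excludes some
infinite sequences of coefficients, but not the zero sequence. Whether a
non-flat closed surface can obey the topological law to all orders at once
is not settled here.

\begin{thebibliography}{99}
\bibitem{AS} B.~L.~Altshuler and B.~I.~Shklovskii, Sov. Phys. JETP
{\bf 64}, 127 (1986).
\bibitem{KL} V.~E.~Kravtsov and I.~V.~Lerner, Phys. Rev. Lett. {\bf 74},
2563 (1995).
\bibitem{KY} V.~E.~Kravtsov and V.~I.~Yudson, Phys. Rev. Lett. {\bf 82},
157 (1999); arXiv:cond-mat/9809235.
\bibitem{Pol} I.~Polterovich, Israel J. Math. {\bf 119}, 239 (2000).
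\bibitem{OPS} B.~Osgood, R.~Phillips, and P.~Sarnak, J. Funct. Anal.
{\bf 80}, 212 (1988); T.~Branson, P.~Gilkey, and B.~{\O}rsted, Proc. Amer.
Math. Soc. {\bf 109}, 437 (1990). See also Theorem~1.8 of Ref.~\cite{BGK}.
\bibitem{Loh} J.~Lohkamp, Comment. Math. Helv. {\bf 71}, 213 (1996).
\bibitem{BGK} M.~van den Berg, P.~Gilkey, and K.~Kirsten, J. Funct. Anal.
{\bf 261}, 2293 (2011); arXiv:1105.1762, Theorem~1.3. Exact values are
prescribed there for the heat {\it content} coefficients of manifolds with
boundary, but not for those of the heat trace.
\bibitem{Gil} P.~B.~Gilkey, {\it Invariance Theory, the Heat Equation, and
the Atiyah--Singer Index Theorem}, 2nd ed. (CRC Press, 1995);
R.~T.~Seeley, Proc. Sympos. Pure Math. {\bf 10}, 288 (1967).
\bibitem{MS} H.~P.~McKean and I.~M.~Singer, J. Differential Geom. {\bf 1},
43 (1967); T.~Sakai, T\^ohoku Math. J. {\bf 23}, 589 (1971).
\bibitem{cigar} R.~S.~Hamilton, Contemp. Math. {\bf 71}, 237 (1988).
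\bibitem{Ham} R.~S.~Hamilton, J. Differential Geom. {\bf 17}, 255 (1982),
Sec.~12.
\bibitem{BEK} M.~Bordag, E.~Elizalde, and K.~Kirsten, J. Math. Phys.
{\bf 37}, 895 (1996).
\bibitem{Ish} T.~A.~Ishkhanyan and A.~M.~Ishkhanyan, {\it The third
five-parametric hypergeometric quantum-mechanical potential},
arXiv:1801.07247.
\bibitem{Nie} N.~Nielsen, {\it Trait\'e \'el\'ementaire des nombres de
Bernoulli} (Gauthier-Villars, Paris, 1923); L.~Carlitz, J. London Math.
Soc. {\bf 34}, 361 (1959).
\end{thebibliography}
\end{document}
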